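# TWO SEARCH DIRECTIONS ARE NECESSARY AND SUFFICIENT FOR COORDINATE-WISE ADAPTIVITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Coordinate-wise adaptive methods can be more accurate than SGD by a factor $\sqrt n$ in dimension $n$, but they leave the span of the stochastic gradients and can lose the implicit bias of SGD. Dimension-reduced methods such as DRAG try to keep both advantages. They move along a few combinations of past gradients and use coordinate statistics only to select scalar coefficients. We determine how many directions this requires. On smooth convex problems with independently sampled, bounded stochastic gradients, two directions attain the minimax optimal leading term of diagonal AdaGrad, at $\mathcal O(n)$ cost per sample. One direction can lose the whole factor $\sqrt n$, however its coefficients are chosen. If the noise may depend on the history, the optimal worst-case loss with $k$ directions is $\Theta(\sqrt{n/k})$. The same lower bound holds under independent sampling for deterministic methods that move after every gradient, which includes DRAG under its own stepsize hypothesis. On non-convex problems, two directions match the leading complexity term of sign descent. Finally, every rotation-equivariant method can lose a factor $n^{1/4}$, so the coefficients must use coordinate information.

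## 1 INTRODUCTION

SGD scales a stochastic gradient by one number, whereas AdaGrad (Duchi et al., 2011; McMahan & Streeter, 2010) and Adam (Kingma & Ba, 2014) scale each coordinate separately. Suppose that a convex loss has a minimizer in $[-D,D]^n$ and that coordinate $i$ of the gradient has noise level $\sigma_i$. After $T$ samples, the leading error terms are

$$\text{SGD: }\ \frac{D\sqrt n\,\|\sigma\|_2}{\sqrt T},\qquad\qquad \text{AdaGrad: }\ \frac{D\|\sigma\|_1}{\sqrt T}.$$

The second is minimax optimal, and it is smaller by a factor of order $\sqrt n$ when a few coordinates carry the noise. We use it as the benchmark for adaptivity, since Adam need not converge on convex problems (Reddi et al., 2018).

SGD has a different advantage. Its iterates are combinations of gradients, so on an overparameterized linear model it selects the interpolant of minimum norm. Adaptive methods can select solutions that generalize much worse (Wilson et al., 2017).

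The DRAG paper (Anonymous) proposes the number of search directions as the way to reconcile the two. Its algorithm moves in a plane built from past gradients, and Adam's second moment only selects two stepsizes. In its experiments two directions beat one, and a third does not help. Its theory gives an $\mathcal O(\epsilon^{-4})$ complexity, which SGD also has. This leaves the main question open:

*Can a few gradient directions deliver the gain of coordinate-wise adaptivity, and how many are needed?*

Table 1 gives the answer.

**Table 1:** Leading error term of the best $k$-direction method divided by that of AdaGrad, for the worst noise profile $\sigma$ (Corollary 6).

| | Independent sampling | History-dependent noise |
|---|---|---|
| $k=1$ | $\Theta(\sqrt n)$ | $\Theta(\sqrt n)$ |
| $2\le k\le n$ | $\Theta(1)$ | $\Theta(\sqrt{n/k})$ |

We make the following contributions.

- We give a Two-direction Adaptive Gradient method (TAG). It is minibatch SGD with one scalar weight per sample, chosen online. Without knowing $\sigma$, it reaches error $4D\|\sigma\|_1/\sqrt T+\mathcal O(T^{-2/3})$. We also prove a non-convex guarantee.
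- We prove lower bounds for every rule of choosing the coefficients, even a rule that knows the loss. A second algorithm matches the resulting $\sqrt{n/k}$ trade-off.
- We show that three features of TAG are necessary: a second direction, pauses during which the iterate does not move, and coefficients that depend on the coordinate system.

## 2 RELATED WORK

Levy & Duchi (2019) characterize the geometries in which diagonal preconditioning is minimax optimal, building on Duchi et al. (2013). They separate AdaGrad from gradient descent with a fixed stepsize. Jiang et al. (2024) obtain a non-convex separation from SGD with a constant stepsize. Our lower bounds allow momentum, any number of stored directions and arbitrary adaptive coefficients.

Lower bounds from the span restriction alone, such as that of Warmuth & Vishwanathan (2005), stop applying once the observed vectors span the space. Ours hold in fixed dimension for arbitrarily large $T$. They also differ from bounds on bits of memory (Marsden et al., 2022; Menart et al., 2026), because we do not limit what the method knows. Kuruzov et al. (2026) study subspace methods with exact gradients, where the issue is acceleration.

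Frequent Directions (Ghashami et al., 2016) has been used to compress full-matrix preconditioners (Luo et al., 2016; Feinberg et al., 2023; Yang et al., 2026). The unconstrained vector versions of these methods are rotation-equivariant, so Theorem 7 shows that they cannot match diagonal AdaGrad at any rank. Our $k$-direction algorithm uses this sketch and the log-determinant argument of Luo et al. Sharing the work between two optimizers appears in other forms in Cutkosky (2019) and Zmushko et al. (2024).

The closest algorithm to TAG is TANGO (Ollivier, 2017). It applies rank-one corrections along stochastic gradients to a velocity vector, and it approaches natural gradient flow as the learning rate vanishes. TAG uses the same kind of correction, which is a relaxed randomized Kaczmarz step (Strohmer & Vershynin, 2009). Part (iii) of our Lemma 8 is a spectral version of the dimension-over-iterations residual bound of Evron et al. (2022). What is new in TAG is that the corrections aim at the iterate of a separate adaptive learner, which receives the part of the gradient that the step did not use. This yields a minimax rate with no continuity or nondegeneracy assumption on the noise.

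## 3 METHOD

We minimize $f:\mathbb R^n\to\mathbb R$ from stochastic gradients, starting at the origin. Throughout, $n\ge2$ and $\|\cdot\|$ is the Euclidean norm.

**Definition 1.** *A $k$-direction method stores $k$ vectors, initially zero, of which the first is the iterate $x_t$. Let $V_t$ be their span. At step $t$ the method receives a stochastic gradient $g_t$ at $x_t$ and replaces each stored vector by an element of $V_t+\operatorname{span}(g_t)$. The coefficients may be any measurable functions of the whole history and of private randomness. The output is one of the iterates.*

SGD with arbitrary stepsizes and weight decay has $k=1$. A momentum buffer or a running average adds one direction. DRAG stores its iterate, first moment and previous step, so it has $k=3$ in this count. Statistics that affect only the coefficients, such as the second moment in DRAG, are not counted.

### 3.1 DETAILS OF THE ALGORITHM

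TAG stores the iterate and a buffer $d$. It also runs an auxiliary optimizer, the *guide*, which proposes a target $y_j$ in each round. The target enters only through an inner product.

**Algorithm 1** Two-direction Adaptive Gradient method (TAG)

1. **Input:** rounds $N$, batch size $B$, stepsize $\eta$, relaxation $\lambda\in(0,1]$, gradient bound $G$. Set $x_1=0$.
2. **For** $j=1,\dots,N$:
   - Set $d=0$.
   - Repeat $B$ times: draw $g$ at $x_j$ and set $d\leftarrow d-(\eta/B)g$.
   - Set $\bar g_j=-d/\eta$ and obtain $y_j$ from the guide.
   - Repeat $B$ times: draw $g$ at $x_j$ and set $d\leftarrow d-\lambda G^{-2}\langle g,\,x_j+d-y_j\rangle\,g$.
   - Set $x_{j+1}=x_j+d$ and send $h_j=\bar g_j+d/\eta$ to the guide.
3. **Output:** $\hat x=x_J$, with $J$ uniform on $\{1,\dots,N\}$.

This is a two-direction method that uses $T=2BN$ samples. For convex losses we take diagonal AdaGrad as the guide. With $y_1=0$ and $0/0=0$, it sets

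$$y_{j+1,i}=\operatorname{clip}_{[-D,D]}\left(y_{j,i}-\frac{\sqrt2D\,h_{j,i}}{\big(\sum_{s\le j}h_{s,i}^2\big)^{1/2}}\right).\tag{1}$$

For non-convex losses we take a sign step:

$$y_j=x_j-\gamma\|\bar g_j\|_1\operatorname{sign}(\bar g_j).\tag{2}$$

### 3.2 BENEFITS OF THE ALGORITHM

**Adaptivity from scalars.** Let $Q=(I-\lambda G^{-2}\mathbb E[gg^\top])^B$, with $g$ drawn at $x_j$. Under (1), the mean step is

$$-\eta Q\nabla f(x_j)+(I-Q)(y_j-x_j).$$

In quiet directions $Q\approx I$, and TAG takes a long gradient step. In noisy directions $Q\approx0$, and the noise itself supplies the vectors with which TAG follows the guide.

**Low cost.** TAG never forms $Q$. It needs $\mathcal O(n)$ memory and $\mathcal O(n)$ operations per sample.

**Implicit bias.** Consider Huber regression on a consistent linear system, with one row sampled at a time. All iterates lie in the row space. On that space the loss is coercive, and its only minimizer is the minimum-norm interpolant. By Theorem 1, the output converges to this point in probability.

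## 4 CONVERGENCE ANALYSIS IN STOCHASTIC OPTIMIZATION

**Assumption 1.** *The gradient of $f$ is $L$-Lipschitz. Conditionally on the past, $g_t$ has mean $\nabla f(x_t)$, its $i$-th coordinate has variance at most $\sigma_i^2$, and $\|g_t\|\le G$.*

**Assumption 2.** *The loss $f$ is convex and has a minimizer $u$ with $\|u\|_\infty\le D$.*

**Definition 2.** *The oracle is memoryless if the conditional law of $g_t$ given the past depends only on $x_t$.*

Independent sampling of data gives a memoryless oracle. A general oracle may depend on the whole past, including the stored vectors.

For notation only, order the coordinates so that $\sigma_1\ge\dots\ge\sigma_n$, with $\sigma_1>0$. Put

$$R=D\sqrt n,\qquad \tau_m=\Big(\sum_{i>m}\sigma_i^2\Big)^{1/2},\qquad m_*=\min\{m\ge0:\ n\tau_m^2\le\|\sigma\|_1^2\}.$$

Thus $m_*\le n$ is an effective number of noisy coordinates.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and the oracle is memoryless. Run TAG with guide (1), $\lambda=1$ and $0<\eta\le1/L$. For every $0\le m\le n$,*

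$$\mathbb Ef(\hat x)-f(u)\le\frac{4D\|\sigma\|_1}{\sqrt T}+\frac{25BR^2}{\eta T}+\frac{2\eta}{3B}\left(\frac{(m+1)G^2}{B}+2\tau_m^2\right).\tag{3}$$

*In particular, $B=\lceil n(m_*+1)G^2/\|\sigma\|_1^2\rceil$ and $\eta=\min\{1/L,\ 4nDB/(\|\sigma\|_1\sqrt T)\}$ give*

$$\mathbb Ef(\hat x)-f(u)\le\frac{19D\|\sigma\|_1}{\sqrt T}+\frac{25BLR^2}{T}.\tag{4}$$

**Remark 1.** The proof is in Appendix B, and it applies to any guide with a norm-type regret bound. Knowledge of $\sigma$ is unnecessary for the leading term. With $\eta=1/L$, $B\asymp T^{1/3}$ and $m=n$, inequality (3) gives

$$\mathbb Ef(\hat x)-f(u)\le\frac{4D\|\sigma\|_1}{\sqrt T}+\mathcal O\left(\frac{n(LD^2+G^2/L)}{T^{2/3}}\right).$$

For non-convex losses we measure stationarity in the $\ell_1$ norm, following Bernstein et al. (2018) and Jiang et al. (2024).

**Theorem 2.** *Suppose Assumption 1 holds, the oracle is memoryless and $f(0)-\inf f\le\Delta$. Run TAG with guide (2), $\eta=1/(2L)$, $\lambda=1/(32n)$ and $\gamma=1/(16nL)$. Then*

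$$\mathbb E\|\nabla f(\hat x)\|_1^2\le\frac{128nL\Delta}{N}+\frac{68\|\sigma\|_1^2}{B}+\frac{1024n^2(m_*+1)G^2}{B^2}.$$

**Remark 2.** The proof is in Appendix C. For $\epsilon^2\le nL\Delta$, the right side is at most $\epsilon^2$ after

$$T=\mathcal O\left(\frac{nL\Delta}{\epsilon^2}\left(1+\frac{\|\sigma\|_1^2}{\epsilon^2}+\frac{nG\sqrt{m_*+1}}{\epsilon}\right)\right)$$

samples. The leading term $nL\Delta\|\sigma\|_1^2\epsilon^{-4}$ is the guarantee of sign descent for $L$-smooth losses. The usual SGD guarantee, converted to this norm, is $n^2L\Delta\|\sigma\|_2^2\epsilon^{-4}$, which is up to $n$ times larger.

## 5 ABLATION STUDY THROUGH LOWER BOUNDS

We now remove the features of TAG one at a time. An *instance* is a loss and an oracle satisfying Assumptions 1 and 2. All lower bounds assume $G\ge\sqrt2\|\sigma\|_2$ and $T\ge\sigma_1^2/(LD)^2$.

The baseline is a smooth version of a known bound (Duchi et al., 2013). We prove it in Appendix D for completeness.

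**Proposition 3.** *Every algorithm using $T$ stochastic gradients has expected error at least $D\|\sigma\|_1/(20\sqrt T)$ on some memoryless instance.*

### 5.1 NUMBER OF DIRECTIONS AND PAUSES

We say that a method *never pauses* if $x_{t+1}\notin V_t$ whenever $g_t\notin V_t$. This holds when every fresh gradient enters the next iterate with a nonzero coefficient.

**Theorem 4.** *Fix $k$ and $T$. There is one loss $f$ such that, for every $k$-direction method, some oracle makes it an instance on which, with probability one,*

$$\min_{t\le T+1}f(x_t)-f(u)\ge\frac{D\sqrt n\,\tau_{k+1}}{6\sqrt T}.$$

*The oracle can be chosen memoryless if $k=1$, or if the method is deterministic and never pauses.*

**Remark 3.** The proof is in Appendix E. For example, take $\sigma=(1,1,1,0,\dots,0)$ and $G^2=6$. As $\epsilon\to0$, one direction needs $\Omega(nD^2/\epsilon^2)$ samples to reach error $\epsilon$. By (4), two directions need only $\mathcal O(D^2/\epsilon^2+n^2LD^2/\epsilon)$.

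Heavy ball and Nesterov momentum never pause. Neither does DRAG under the hypothesis $\alpha_{1t}>0$ of its convergence theorems. Started at the origin, these methods therefore lose a factor of order $\sqrt n$ in the worst case, even with a memoryless oracle.

The next theorem shows that the dependence on $k$ is correct.

**Theorem 5.** *For every $1\le k\le n$ there is a $k$-direction method such that, on every instance, memoryless or not,*

$$\mathbb Ef(\hat x)-f(u)\le\frac{3D\|\sigma\|_1+8D\sqrt n\,\tau_{\lfloor k/2\rfloor}}{\sqrt T}+\frac{76LR^2+6RG\sqrt{k\log(1+T)}}{T}.$$

Let $e_k(T,\sigma)$ be the minimax expected error of $k$-direction methods, with $G=\sqrt2\|\sigma\|_2$. Define the price of using $k$ directions as

$$P_k=\sup_\sigma\ \limsup_{T\to\infty}\frac{\sqrt T\,e_k(T,\sigma)}{D\|\sigma\|_1}.$$

**Corollary 6.** *Over memoryless instances, $P_1=\Theta(\sqrt n)$ and $P_k=\Theta(1)$ for every $k\ge2$. Over all instances, $P_k=\Theta(\sqrt{n/k})$ for $1\le k\le n$. The constants are universal.*

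Theorem 5 and Corollary 6 are proved in Appendix F.

### 5.2 COORDINATE INFORMATION

DRAG differs from its predecessor DRSOM (Zhang et al., 2022) by computing its coefficients from a diagonal statistic. Some dependence on the coordinates is unavoidable. Call an algorithm *rotation-equivariant* if applying an orthogonal map to the loss and the oracle applies the same map to the law of its output.

**Theorem 7.** *There is a profile $\sigma$ for which every rotation-equivariant algorithm, with any amount of memory, has expected error at least $n^{1/4}D\|\sigma\|_1/(40\sqrt T)$ on some memoryless instance.*

The proof is in Appendix D.

## 6 CONCLUSION

The optimal leading term of a coordinate-wise adaptive method can be attained without rescaling any coordinate of the update. Under independent sampling this takes exactly two directions. Under history-dependent noise, $k$ directions improve the worst-case sample complexity of SGD by a factor of order $k$, and no more.

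These results have limits. The lower-order terms of TAG are polynomial in $n$, and we do not claim that they are optimal. Theorem 2 is an upper bound only. The oracles of Theorem 4 are not required to be gradients of smooth per-sample losses. Whether two directions suffice for nonsmooth losses remains open, and we have not tested TAG experimentally.

## REFERENCES

Anonymous. Dimension-reduced adaptive gradient method. Manuscript under double-blind review.

J. Bernstein, Y.-X. Wang, K. Azizzadenesheli, and A. Anandkumar. signSGD: Compressed optimisation for non-convex problems. *ICML*, 2018.

A. Cutkosky. Combining online learning guarantees. *COLT*, 2019.

J. Duchi, E. Hazan, and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 2011.

J. Duchi, M. Jordan, and B. McMahan. Estimation, optimization, and parallelism when data is sparse. *NeurIPS*, 2013.

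I. Evron, E. Moroshko, R. Ward, N. Srebro, and D. Soudry. How catastrophic can catastrophic forgetting be in linear regression? *COLT*, 2022.

V. Feinberg, X. Chen, Y. J. Sun, R. Anil, and E. Hazan. Sketchy: Memory-efficient adaptive regularization with Frequent Directions. *NeurIPS*, 2023.

M. Ghashami, E. Liberty, J. Phillips, and D. Woodruff. Frequent Directions: Simple and deterministic matrix sketching. *SIAM J. Comput.*, 2016.

R. Jiang, D. Maladkar, and A. Mokhtari. Provable complexity improvement of AdaGrad over SGD: Upper and lower bounds in stochastic non-convex optimization. arXiv:2406.04592, 2024.

D. Kingma and J. Ba. Adam: A method for stochastic optimization. arXiv:1412.6980, 2014.

I. Kuruzov, I. Dorofeev, and A. Gasnikov. Forgetting matters: When subspace optimization accelerates without the strong convexity parameter. arXiv:2611.00727, 2026.

D. Levy and J. Duchi. Necessary and sufficient geometries for gradient methods. *NeurIPS*, 2019.

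H. Luo, A. Agarwal, N. Cesa-Bianchi, and J. Langford. Efficient second order online learning by sketching. *NeurIPS*, 2016.

A. Marsden, V. Sharan, A. Sidford, and G. Valiant. Efficient convex optimization requires superlinear memory. *COLT*, 2022.

B. McMahan and M. Streeter. Adaptive bound optimization for online convex optimization. *COLT*, 2010.

M. Menart, A. Nikolov, and O. Shamir. Stronger memory-query tradeoffs for convex optimization: The limitations of subquadratic memory. arXiv:2607.24827, 2026.

A. Ng. Feature selection, L1 vs. L2 regularization, and rotational invariance. *ICML*, 2004.

Y. Ollivier. True asymptotic natural gradient optimization. arXiv:1712.08449, 2017.

A. Pinkus. *n-Widths in Approximation Theory*. Springer, 1985.

S. Reddi, S. Kale, and S. Kumar. On the convergence of Adam and beyond. *ICLR*, 2018.

T. Strohmer and R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. *J. Fourier Anal. Appl.*, 2009.

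M. Warmuth and S. V. N. Vishwanathan. Leaving the span. *COLT*, 2005.

A. Wilson, R. Roelofs, M. Stern, N. Srebro, and B. Recht. The marginal value of adaptive gradient methods in machine learning. *NeurIPS*, 2017.

S. Yang, Y. Wan, Y. Wang, and L. Zhang. Efficient preconditioned optimization methods with Frequent Directions. arXiv:2610.16792, 2026.

C. Zhang, D. Ge, B. Jiang, and Y. Ye. DRSOM: A dimension reduced second-order method and preliminary analyses. arXiv:2208.00208, 2022.

P. Zmushko, A. Beznosikov, M. Takáč, and S. Horváth. FRUGAL: Memory-efficient optimization by reducing state overhead for scalable training. arXiv:2411.07837, 2024.

## A ONE ROUND OF THE ALGORITHM

Fix a round, condition on everything before it, and drop the index $j$. Write $\nabla=\nabla f(x)$ and $\zeta=\bar g-\nabla$. Let $g_1,\dots,g_B$ be the samples of the second loop, and set

$$A_b=\lambda G^{-2}g_bg_b^\top,\qquad S=\mathbb EA_b,\qquad M_b=(I-A_b)\cdots(I-A_1),\qquad M=M_B,$$

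with $M_0=I$. Each pass through that loop multiplies $x+d-y$ by $I-A_b$. The next iterate therefore satisfies

$$x^+-y=M(x-y-\eta\bar g).\tag{5}$$

The oracle is memoryless, so the $A_b$ are i.i.d. and independent of the centered vector $\zeta$. We have $0\preceq A_b\preceq I$ and $A_b^2\preceq\lambda A_b$. Hence $Q:=\mathbb EM=(I-S)^B$ satisfies $0\preceq Q\preceq I$.

**Lemma 8.** *For a fixed vector $v$, let $\mathcal E(v)=\|v\|^2-\mathbb E\|Mv\|^2$. For $0\le m\le n$, let $\nu^2=(m+1)G^2/(\lambda B)+2\tau_m^2$. Then*

(i) $\mathbb E\|v-Mv\|^2\le3\mathcal E(v)$;

(ii) $\mathbb E\|Mv\|^2\le\langle v,Qv\rangle+\lambda\|v\|^2$;

(iii) $\mathbb E\|M\zeta\|^2\le\nu^2/B$.

*Proof.* Put $w_b=M_bv$. Since $2A_b-A_b^2\succeq A_b$, telescoping gives

$$\sum_{b=0}^{B-1}\mathbb E\langle w_b,Sw_b\rangle\le\mathcal E(v)\le\|v\|^2.\tag{6}$$

(i) We have $\mathbb Ew_b=(I-S)^bv$. For $s\in[0,1]$,

$$\sum_{b=0}^{B-1}s(1-s)^{2b}=\frac{1-(1-s)^{2B}}{2-s}\ge\frac{1-(1-s)^B}{2}.$$

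Jensen's inequality in (6) thus gives $\mathcal E(v)\ge\frac12\langle v,(I-Q)v\rangle$. Expanding the square,

$$\mathbb E\|v-Mv\|^2=2\langle v,(I-Q)v\rangle-\mathcal E(v)\le3\mathcal E(v).$$

(ii) Write

$$w_b-\mathbb Ew_b=(I-S)(w_{b-1}-\mathbb Ew_{b-1})+(S-A_b)w_{b-1}.$$

The last term is centered given $w_{b-1}$, and its second moment is at most $\mathbb E\|A_bw_{b-1}\|^2\le\lambda\mathbb E\langle w_{b-1},Sw_{b-1}\rangle$. Since $I-S$ is a contraction, (6) gives $\mathbb E\|Mv-Qv\|^2\le\lambda\|v\|^2$. Add $\|Qv\|^2\le\langle v,Qv\rangle$.

(iii) Let $a_b=\mathbb E\|M_bS^{1/2}\|_F^2$. This sequence is nonincreasing, because $M_{b+1}$ is $M_b$ multiplied on the left by a contraction. The product $M_b(I-A_{b+1})$ has the same law as $M_{b+1}$, so

$$\mathbb E\|M_b\|_F^2-\mathbb E\|M_{b+1}\|_F^2=\mathbb E\operatorname{tr}\big(M_b(2A_{b+1}-A_{b+1}^2)M_b^\top\big)\ge a_b.$$

Let $s_1\ge\dots\ge s_n$ be the eigenvalues of $S$. Summing over $b$ and using Jensen's inequality,

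$$Ba_B\le n-\mathbb E\|M\|_F^2\le\operatorname{tr}(I-Q^2)\le\sum_i\min\{1,2Bs_i\}\le m+1+2B\sum_{i>m+1}s_i.$$

Let $\Pi$ project onto the orthogonal complement of $\operatorname{span}(\nabla,e_1,\dots,e_m)$. Its rank is at least $n-m-1$, so Ky Fan's principle gives

$$\sum_{i>m+1}s_i\le\operatorname{tr}(\Pi S)=\lambda G^{-2}\,\mathbb E\|\Pi(g_1-\nabla)\|^2\le\lambda\tau_m^2/G^2.$$

Finally, $\mathbb E\zeta\zeta^\top\preceq G^2S/(\lambda B)$. By independence, $\mathbb E\|M\zeta\|^2\le G^2a_B/(\lambda B)\le\nu^2/B$. ∎

## B PROOF OF THEOREM 1

We use two properties of the guide. First, $y_j$ is determined by $h_1,\dots,h_{j-1}$. Second, there are a seminorm $\Phi$ on sequences and a constant $K$ such that, for every input sequence $h$,

$$\sum_j\langle h_j,y_j-u\rangle\le\Phi(h),\qquad \Phi(h)\le K\Big(\sum_j\|h_j\|^2\Big)^{1/2}.\tag{7}$$

For the guide (1), this is the standard AdaGrad bound (Duchi et al., 2011; McMahan & Streeter, 2010), with

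$$\Phi(h)=2\sqrt2D\sum_i\Big(\sum_jh_{j,i}^2\Big)^{1/2},\qquad K=2\sqrt2R.$$

Indeed, projected gradient descent on $[-D,D]$ with nonincreasing steps $\alpha_j$ has regret at most $2D^2/\alpha_N+\frac12\sum_j\alpha_jh_{j,i}^2$. For the steps in (1), each of these two terms is at most $\sqrt2D(\sum_jh_{j,i}^2)^{1/2}$.

**One round.** In the notation of Appendix A, the vector $v=x-y-\eta\nabla$ is fixed by the conditioning. Put $w=x^+-y$ and $q=(w-v)/\eta$. By (5) and the definition of $h$,

$$w=Mv-\eta M\zeta,\qquad h=\zeta+q.$$

Since $x^+-u=w+(y-u)$ and $x-\eta\nabla-u=v+(y-u)$,

$$\|x^+-u\|^2=\|x-\eta\nabla-u\|^2+\|w\|^2-\|v\|^2+2\eta\langle q,y-u\rangle.\tag{8}$$

Smoothness, convexity and $\nabla f(u)=0$ imply

$$\langle\nabla,x-u\rangle\ge f(x)-f(u)+\|\nabla\|^2/(2L).\tag{9}$$

As $\eta\le1/L$, the first term on the right of (8) is at most $\|x-u\|^2-2\eta(f(x)-f(u))$.

The vector $\zeta$ is centered and independent of $M$. Together with Lemma 8(i), this gives

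$$\mathbb E\|w\|^2-\|v\|^2=-\mathcal E(v)+\eta^2\mathbb E\|M\zeta\|^2,\qquad \eta^2\mathbb E\|q\|^2\le3\mathcal E(v)+\eta^2\mathbb E\|M\zeta\|^2.$$

Eliminate $\mathcal E(v)$ and apply Lemma 8(iii). Since $\mathbb E\langle\zeta,y-u\rangle=0$, equation (8) yields

$$f(x)-f(u)\le\frac{\|x-u\|^2-\mathbb E\|x^+-u\|^2}{2\eta}+\mathbb E\langle h,y-u\rangle-\frac\eta6\mathbb E\|q\|^2+\frac{2\eta\nu^2}{3B}.\tag{10}$$

**Summation.** By (7), along every run,

$$\sum_j\langle h_j,y_j-u\rangle\le\Phi(\zeta)+K\Big(\sum_j\|q_j\|^2\Big)^{1/2}\le\Phi(\zeta)+\frac{3K^2}{2\eta}+\frac\eta6\sum_j\|q_j\|^2.$$

The last sum cancels the negative terms in (10). Therefore, for any guide with the two properties above,

$$\mathbb Ef(\hat x)-f(u)\le\frac{\mathbb E\Phi(\zeta)}N+\frac{\|u\|^2+3K^2}{2\eta N}+\frac{2\eta\nu^2}{3B}.$$

For the guide (1), the bound $\mathbb E\zeta_{j,i}^2\le\sigma_i^2/B$ gives $\mathbb E\Phi(\zeta)\le2\sqrt2D\|\sigma\|_1\sqrt{N/B}$. Also $\|u\|^2+3K^2\le25R^2$. Substituting $T=2BN$ proves (3).

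For (4), take $m=m_*$. The choice of $B$ gives $\nu^2\le3\|\sigma\|_1^2/n$, so the last term of (3) is at most $8D\|\sigma\|_1/\sqrt T$. The middle term is at most $25BLR^2/T+\frac{25}4D\|\sigma\|_1/\sqrt T$. ∎

## C PROOF OF THEOREM 2

Condition as in Appendix A. Let $p=y-x=-\gamma\|\bar g\|_1\operatorname{sign}(\bar g)$, which is independent of $M$. By (5), the step is

$$d=(I-M)p-\eta M\bar g.$$

Young's inequality and $Q\preceq I$ give $-\langle\nabla,Qp\rangle\le\frac\eta2\langle\nabla,Q\nabla\rangle+\frac1{2\eta}\|p\|^2$. With $\eta=1/(2L)$, it follows that

$$\mathbb E\langle\nabla,d\rangle\le\mathbb E\langle\nabla,p\rangle+L\,\mathbb E\|p\|^2-\frac\eta2\langle\nabla,Q\nabla\rangle.$$

We have $\mathbb E\|M\bar g\|^2=\mathbb E\|M\nabla\|^2+\mathbb E\|M\zeta\|^2$. The three parts of Lemma 8 then give

$$\mathbb E\|d\|^2\le6\,\mathbb E\|p\|^2+2\eta^2\big(\langle\nabla,Q\nabla\rangle+\lambda\|\nabla\|^2+\nu^2/B\big).$$

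Insert both bounds into $f(x^+)\le f(x)+\langle\nabla,d\rangle+\frac L2\|d\|^2$. The terms containing $Q$ cancel, leaving

$$\mathbb Ef(x^+)-f(x)\le\mathbb E\big[\langle\nabla,p\rangle+4L\|p\|^2\big]+\frac{\lambda\|\nabla\|^2+\nu^2/B}{4L}.$$

By the definitions of $p$ and $\gamma$,

$$\langle\nabla,p\rangle\le-\gamma\|\bar g\|_1^2+\gamma\|\zeta\|_1\|\bar g\|_1\le-\frac\gamma2\|\bar g\|_1^2+\frac\gamma2\|\zeta\|_1^2,\qquad 4L\|p\|^2\le\frac\gamma4\|\bar g\|_1^2.$$

Jensen's inequality gives $\mathbb E\|\bar g\|_1^2\ge\|\nabla\|_1^2$, and Minkowski's gives $\mathbb E\|\zeta\|_1^2\le\|\sigma\|_1^2/B$. Moreover $1/(4L)=4n\gamma$, $\lambda/(4L)=\gamma/8$ and $\|\nabla\|\le\|\nabla\|_1$. Hence

$$\frac\gamma8\|\nabla\|_1^2\le f(x)-\mathbb Ef(x^+)+\frac{\gamma\|\sigma\|_1^2}{2B}+\frac{4n\gamma\nu^2}B.$$

Average over the rounds and multiply by $8/\gamma=128nL$. With $m=m_*$ we have $\nu^2\le32n(m_*+1)G^2/B+2\|\sigma\|_1^2/n$, which gives the claim. ∎

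## D PROOFS OF PROPOSITION 3 AND THEOREM 7

**Proof of Proposition 3.** We use Assouad's method. Let $\kappa=1/(4\sqrt T)$. For $s\in\{\pm1\}^n$, define

$$f_s(x)=\kappa\sum_i\sigma_i\sqrt{D^2+(x_i-s_iD)^2}.$$

This loss is convex and is minimized at $Ds$. Its smoothness constant is at most $\kappa\sigma_1/D\le L$. The oracle returns independent coordinates $g_i\in\{\pm\sigma_i\}$ with means $\partial_if_s(x)$, which satisfies Assumption 1.

Two random signs with means $a,b\in[-\kappa,\kappa]$ have Kullback–Leibler divergence at most $(a-b)^2/(1-b^2)\le4/(15T)$. Flipping $s_i$ changes only the law of coordinate $i$ of each answer. By the chain rule and Pinsker's inequality, the laws of the two runs are at total variation distance at most $\sqrt{2/15}<1/2$.

At any point, the errors in coordinate $i$ under $s_i=1$ and $s_i=-1$ sum to at least $(2\sqrt2-2)\kappa\sigma_iD$. For uniformly random $s$, the expected error is therefore at least

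$$\tfrac14(2\sqrt2-2)\kappa D\|\sigma\|_1\ge\frac{D\|\sigma\|_1}{20\sqrt T}.\qquad∎$$

**Proof of Theorem 7.** We rotate a hard instance into the class, in the manner of Ng (2004). Let $\ell=\lceil\sqrt n\rceil$ and $E=\operatorname{span}(e_1,\dots,e_{\ell-1},\mathbf 1)$. Let $\sigma_i^2$ be the diagonal entries of the orthogonal projector onto $E$. Then $\sigma_i=1$ for $i<\ell$, and $\sigma_i=(n-\ell+1)^{-1/2}$ otherwise. Thus $\|\sigma\|_1\le2\sqrt n$ and $\|\sigma\|_2^2=\ell$.

Apply the preceding construction with radius $D'=R/\sqrt\ell\ge D$, and with noise level one on the first $\ell$ coordinates and zero elsewhere. It gives a problem on which the algorithm has expected error at least

$$\frac{D'\ell}{20\sqrt T}\ge\frac{n^{1/4}D\|\sigma\|_1}{40\sqrt T}.$$

This problem has a minimizer $u'$ of norm $R$ in $E'=\operatorname{span}(e_1,\dots,e_\ell)$. Its stochastic gradients have norm $\sqrt\ell$, and their covariance is dominated by the projector onto $E'$.

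Choose an orthogonal map that sends $E'$ to $E$ and $u'$ to $D\mathbf 1$. The transformed problem satisfies Assumptions 1 and 2 with parameters $\sigma,D,L,G$. By equivariance, the error is unchanged. ∎

## E PROOF OF THEOREM 4

We may assume $\tau:=\tau_{k+1}>0$. Set $u=D\mathbf 1$ and $\mu=\tau/(R\sqrt T)$. Then $\mu\le L$, because $\tau\le\sqrt n\,\sigma_1$. Define

$$f(x)=\mu H(\|x-u\|),\qquad H(r)=\begin{cases}r^2/2,&r\le R,\\ Rr-R^2/2,&r>R.\end{cases}$$

This loss is convex and $\mu$-smooth, with $\|\nabla f\|\le\mu R\le\|\sigma\|_2$. At each iterate, $\nabla f(x_t)=\mu_t(x_t-u)$ for some $0<\mu_t\le\mu$.

**The oracle.** We use the vertex argument for widths of boxes (see Pinkus, 1985). Let $w_t$ be the lexicographically largest point of the polytope

$$\{w:\ |w_i|\le\sigma_i\text{ for all }i,\quad w\perp V_t+\operatorname{span}(u)\}.$$

This point is a vertex, and there are at most $k+1$ independent orthogonality constraints. Hence $|w_{t,i}|=\sigma_i$ for all but at most $k+1$ indices, and $\|w_t\|\ge\tau$.

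Take $\theta_t\in[1/\sqrt2,1]$ determined by the past, and an independent uniform sign $\varepsilon_t$. The oracle returns

$$g_t=\nabla f(x_t)+\varepsilon_t\theta_tw_t.$$

The two terms are orthogonal, so $\|g_t\|^2\le2\|\sigma\|_2^2$. Assumption 1 holds.

**The stored subspace turns slowly.** Let $u_t$ be the component of $u$ orthogonal to $V_t$, and let $\rho_t=\|u_t\|^2$. Initially $\rho_1=R^2$. Since $x_t\in V_t$, the component of $g_t$ orthogonal to $V_t$ is

$$-\mu_tu_t+\varepsilon_t\theta_tw_t.$$

Its inner product with $u$ is $-\mu_t\rho_t$, and its squared norm is $\mu_t^2\rho_t+\theta_t^2\|w_t\|^2$. Because $V_{t+1}\subseteq V_t+\operatorname{span}(g_t)$,

$$\rho_{t+1}\ge\rho_t-\frac{\mu_t^2\rho_t^2}{\mu_t^2\rho_t+\theta_t^2\|w_t\|^2}>0.$$

Taking reciprocals,

$$\frac1{\rho_{t+1}}\le\frac1{\rho_t}+\frac{\mu_t^2}{\theta_t^2\|w_t\|^2}\le\frac1{\rho_t}+\frac2{R^2T}.$$

Thus $\|x_t-u\|^2\ge\rho_t\ge R^2/3$ for all $t\le T+1$. This gives $f(x_t)-f(u)\ge\mu R^2/6=R\tau/(6\sqrt T)$.

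**Memoryless oracles.** If $k=1$, take $\theta_t=1$. Then $V_t=\operatorname{span}(x_t)$, so the law of $g_t$ depends only on $x_t$.

Now suppose that the method is deterministic and never pauses. Its possible runs form a finite binary tree indexed by the signs. We choose the $\theta_t$ one node at a time, in breadth-first order, so that all nodes have different iterates.

At a given node $g_t\notin V_t$, so the two possible next iterates have the form

$$x^\pm=v^\pm+c^\pm(-\mu_tu_t\pm\theta_tw_t),\qquad v^\pm\in V_t,\quad c^\pm\ne0.$$

The vectors $u_t$ and $w_t$ are nonzero and are orthogonal to each other and to $V_t$. Equality $x^+=x^-$ would force both $c^+=c^-$ and $c^+=-c^-$, so $x^+\ne x^-$.

Moreover, a given point has this form for at most one $\theta_t>0$, which is determined by the ratio of its components along $w_t$ and $u_t$. Only finitely many iterates have been created so far, so some admissible $\theta_t$ avoids them all.

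Each iterate in the tree now identifies its node. At such a point, let the oracle use the two-point law of that node. At every other point, let it return the exact gradient. This oracle is memoryless and generates the same runs. ∎

## F PROOFS OF THEOREM 5 AND COROLLARY 6

**The method.** Start from $z_1=0$ and the matrix $C_1=0$, and let $y_t$ follow the guide (1). At step $t$, set

$$Q_t=(I+C_t/G^2)^{-1},\qquad x_t=y_t+Q_t(z_t-y_t).$$

After receiving $g_t$, set

$$r_t=Q_tg_t,\qquad z_{t+1}=z_t-\eta r_t,\qquad h_t=g_t-r_t,$$

and send $h_t$ to the guide.

Update $C_t$ by Frequent Directions. Let $C_t'=C_t+g_tg_t^\top$, let $\delta_t$ be its $k$-th largest eigenvalue, and let $\Pi_t$ project onto its range. Set $C_{t+1}=C_t'-\delta_t\Pi_t$. The output is a uniformly random iterate among $x_1,\dots,x_T$.

By induction, $C_t\succeq0$ has rank at most $k-1$. The range of $I-Q_t$ equals that of $C_t$, so $x_t-z_t$ and $g_t-r_t$ lie in $\operatorname{range}(C_t)$. Store $x_t$ and a basis of this range. Then $V_t=\operatorname{span}(z_t)+\operatorname{range}(C_t)$ and $V_{t+1}\subseteq V_t+\operatorname{span}(g_t)$. This is therefore a $k$-direction method.

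**Lemma 9.** *Let $m=\lfloor k/2\rfloor$, and let $\Pi$ set the first $m$ coordinates to zero. Then*

$$\sum_t\|r_t\|^2\le2kG^2\log(1+T)+4\sum_t\|\Pi g_t\|^2.$$

*Proof.* Let $\beta_t=\langle g_t,Q_tg_t\rangle/G^2\in[0,1]$ and $\psi(C)=\log\det(I+C/G^2)$. The matrix determinant lemma gives

$$\|r_t\|^2\le G^2\beta_t\le2G^2\log(1+\beta_t)=2G^2\big(\psi(C_t')-\psi(C_t)\big).$$

We also have $\psi(C_t')-\psi(C_{t+1})\le k\delta_t/G^2$ and $\psi(C_{T+1})\le k\log(1+T)$. Summing,

$$\sum_t\|r_t\|^2\le2kG^2\log(1+T)+2k\sum_t\delta_t.$$

If $\delta_t>0$, then $\Pi_t$ has rank $k$, so $\operatorname{tr}(\Pi\Pi_t)\ge k-m\ge k/2$. Take the trace against $\Pi$ in the identity $\sum_tg_tg_t^\top=C_{T+1}+\sum_t\delta_t\Pi_t$. This gives $\sum_t\|\Pi g_t\|^2\ge\frac k2\sum_t\delta_t$. ∎

**Proof of Theorem 5.** Define

$$W^2=2kG^2\log(1+T)+4T\tau_m^2,\qquad \Gamma=\sum_t\mathbb E\|\nabla f(x_t)\|^2,$$

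and take $\eta=\min\{1/(8L),R/W\}$. Lemma 9 gives $\mathbb E\sum_t\|r_t\|^2\le W^2+4\Gamma$.

Since $Q_t$ is symmetric,

$$\langle g_t,x_t-u\rangle=\langle h_t,y_t-u\rangle+\langle r_t,z_t-u\rangle.$$

For the first term, split $h_t$ into the noise $g_t-\nabla f(x_t)$, the gradient $\nabla f(x_t)$ and $-r_t$. By (7) and Jensen's inequality,

$$\mathbb E\sum_t\langle h_t,y_t-u\rangle\le2\sqrt2D\|\sigma\|_1\sqrt T+KW+3K\sqrt\Gamma.$$

For the second term, telescoping $\|z_t-u\|^2$ gives

$$\mathbb E\sum_t\langle r_t,z_t-u\rangle\le\frac{R^2}{2\eta}+\frac\eta2(W^2+4\Gamma)\le4LR^2+RW+\frac\Gamma{4L}.$$

By (9), the sum of the two left sides is at least $\sum_t\mathbb E[f(x_t)-f(u)]+\Gamma/(2L)$. Also $3K\sqrt\Gamma\le\Gamma/(4L)+72LR^2$. The terms in $\Gamma$ cancel, and

$$\sum_t\mathbb E[f(x_t)-f(u)]\le2\sqrt2D\|\sigma\|_1\sqrt T+(2\sqrt2+1)RW+76LR^2.$$

Use $W\le2\tau_m\sqrt T+G\sqrt{2k\log(1+T)}$ and divide by $T$. ∎

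**Proof of Corollary 6.** For every $m<n$,

$$\tau_m^2\le\sigma_{m+1}\|\sigma\|_1\le\frac{\|\sigma\|_1^2}{m+1}.$$

Theorem 5 therefore gives $P_k\le3+8\sqrt{2n/k}$ in both oracle models.

If $2(k+1)\le n$, take $\sigma$ equal to one on $2(k+1)$ coordinates and zero elsewhere. Theorem 4 gives $P_k\ge\frac1{12}\sqrt{n/(k+1)}$ over all instances, and also over memoryless instances when $k=1$. If $2(k+1)>n$, then $\sqrt{n/k}<2$, and Proposition 3 gives the required lower bound.

For memoryless instances and $k\ge2$, Proposition 3 and Remark 1 give $1/20\le P_k\le4$. ∎
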